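# A Sharp Threshold for Variable Selection in the Ultra-high Dimensional Cox Model with Interval-Censored Data and Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine, up to a factor $1+o(1)$, how many subjects are needed to identify the $s$ relevant covariates of a Cox model from interval-censored data when $\log p/\log n\to\infty$. We assume Gaussian covariates with an unknown well-conditioned correlation matrix, a linear predictor of fixed variance, and inspection times independent of the covariates and the failure time. The cumulative baseline hazard need only be positive and bounded at the inspection times. The threshold is $n=\log p/C_n$, where $C_n$ is an explicit minimum of normalized conditional mutual informations. Above it, an information criterion based on the nonparametric likelihood and minimized over all subsets selects the true model. Here $s$ is unknown and may be of order $n/\log p$. Below it, every procedure fails for almost all locations of the relevant covariates. If $s\log p=o(n)$, two screening passes and two concave maximizations attain the threshold for almost all locations. For fixed coefficients and $\log p\gg\sqrt n$, an analogous threshold holds for bounded i.i.d. covariates.

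*Key words and phrases:* Cox model, generalized information criterion, interval censoring, phase transition, ultra-high dimension, variable selection.

## 1. Introduction

The onset of a chronic disease is seldom observed directly. A study examines each subject on a few occasions and learns only which examinations enclose the onset. When the study also measures a very large number $p$ of markers, the aim is to find the $s$ markers that affect the onset time. The investigator needs to know whether $n$ subjects are enough, and how the answer depends on the effect sizes and the examination schedule.

For the Cox model with interval-censored data, the nonparametric maximum likelihood estimator (NPMLE) is well understood when $p$ is fixed (Huang, 1996; Zeng et al., 2016). Penalized versions have the oracle property when $p$ is fixed or grows more slowly than $n$ (Li et al., 2020; Zhao et al., 2020). Pak et al. (2024) reached $\log p=O(n^\delta)$, $\delta<1$, by showing that a folded concave penalized likelihood has a local maximizer with the oracle property. Their theorem keeps $s$ and the nonzero coefficients fixed. It also needs a thresholding parameter of larger order than $n^{-1/3}$, the rate at which the baseline is estimated. They tune the method by the generalized information criterion (GIC) of Fan and Tang (2013), conjecture that this criterion is consistent, and pose the case of growing $s$ as an open problem.

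Exact sample size requirements are known for some parametric models. Thresholds expressed through conditional mutual information go back to group testing (Malyutov, 1978; Atia and Saligrama, 2012). Jin et al. (2011) found the threshold for the linear model with $s$ fixed and known. Scarlett and Cevher (2017) treated general observation models, assuming i.i.d. covariates and a decoder that knows $s$, the observation model and the distribution of the coefficients. Roy et al. (2022) obtained the exact constant for best subset selection in the isotropic Gaussian linear model with $s=O(\log p)$. For correlated Gaussian designs, Wainwright (2009) gave bounds up to constant factors. None of these results involves an infinite-dimensional nuisance parameter.

In this paper, we find the threshold for the interval-censored Cox model and show that the NPMLE combined with the GIC attains it. The results go beyond earlier work in three ways. First, the sufficient and necessary sample sizes agree to a factor $1+o(1)$ for almost all locations of the relevant covariates. The necessary size applies even to a statistician who knows $s$, the coefficient values, the baseline and the correlation matrix, so not knowing them costs nothing to first order. Second, $s\log p$ may be of order $n$, and coefficients may be of order $(\log p/n)^{1/2}$. No $n^{-1/3}$ term appears. Third, the guarantee concerns the global minimizer of the GIC over all $2^p$ models, with no bound on their size. These results are for Gaussian covariates and covariate-independent inspection, whereas Pak et al. (2024) consider bounded covariates and allow inspection to depend on them. We treat bounded i.i.d. covariates when the coefficients are fixed.

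The lower bound uses a standard change of measure (Verdú and Han, 1994; Scarlett and Cevher, 2017). The difficulty lies in the upper bound. Estimating the baseline can add an amount of order $n^{1/3}$ to each log likelihood, and estimating the true coefficients adds an amount of order $s$. Both can be much larger than the differences of order $\log p$ that decide between models. These contributions must therefore cancel, uniformly over exponentially many models. The expansion of Murphy and van der Vaart (2000) does not give this. We prove a one-sided expansion with the exact constant, using only concavity, consistency and the fact that the NPMLE has $o(n)$ jumps. It needs no convergence rate for the baseline and no least favorable submodel.

Section 2 describes the procedures, Section 3 states their properties, and Section 4 discusses what remains open. All proofs are in the Supplementary Material that follows.

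We write $|M|$ for the size of a set, $M\triangle M'$ for the symmetric difference, $I(\cdot)$ for an indicator and $\|\cdot\|_2$ for the Euclidean norm. We put $x_+=\max(x,0)$, $x\vee y=\max(x,y)$ and $x\wedge y=\min(x,y)$. The abbreviation "whp" means with probability tending to one.

## 2. Methodology

### 2.1 Set-up

The failure time $T$ and the covariate vector $Z\in\mathbb R^p$ satisfy
$$P(T>t\mid Z)=\exp\{-\Lambda_0(t)\exp(\beta_0^\top Z)\}.$$
Let $M_*=\{j:\beta_{0j}\ne0\}$, $s=|M_*|$ and $\beta_{\min}=\min_{j\in M_*}|\beta_{0j}|$. A subject is inspected at times $V=(V_1,\dots,V_K)$, where $0<V_1<\dots<V_K<\infty$ and $K\ge1$ is random. Put $V_0=0$ and $V_{K+1}=\infty$. Let $Y\in\{0,\dots,K\}$ be the index for which $(L,R]=(V_Y,V_{Y+1}]$ contains $T$. We observe $n$ independent copies of $(V,Y,Z)$.

### 2.2 Likelihood

The log likelihood is
$$l_n(\beta,\Lambda)=\sum_{i=1}^n\log\left[\exp\{-\Lambda(L_i)e^{\beta^\top Z_i}\}-\exp\{-\Lambda(R_i)e^{\beta^\top Z_i}\}\right].$$
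Here $\Lambda$ is any nondecreasing function with values in $[0,\infty]$, $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$. Define
$$l_{pn}(\beta)=\sup_\Lambda l_n(\beta,\Lambda),\qquad \hat l(M)=\sup\{l_{pn}(\beta):\beta_j=0\text{ for }j\notin M\}.$$
The *score residual* of subject $i$ is the derivative of its log likelihood with respect to the linear predictor $\beta^\top Z_i$.

### 2.3 Variable selection

Let $\hat M$ minimize
$$\mathrm{GIC}(M)=-2\hat l(M)+\alpha_n|M|\log p$$
over all $M\subset\{1,\dots,p\}$, and let $\hat\beta$ be the NPMLE in the model $\hat M$. Pak et al. (2024) use $\alpha_n=\log\log n$. Constants near 2 correspond to the criteria of Foster and George (1994) and Chen and Chen (2008).

Computing $\hat M$ is a combinatorial problem, so we also study a fast procedure. It combines ideas from iterated screening (Fan and Lv, 2008), screening and cleaning (Wasserman and Roeder, 2009), and screening after a pilot fit (Ndaoud and Tsybakov, 2020; Roy et al., 2022). Fix $\epsilon\in(0,1/4)$. Split the sample into parts $D_1,D_2,D_4$ of size $\lfloor\epsilon n\rfloor$ and a remainder $D_3$. For weights $z_i$ defined on one part, let
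$$\mathrm{Screen}(z)=\Big\{j:\Big|\sum_i z_iZ_{ij}\Big|>(1+\epsilon)\Big(2\log p\sum_iz_i^2\Big)^{1/2}\Big\}.$$

**Screening algorithm.**

1. On $D_1$, put $z_i=I(L_i=0)$ and $M_1=\mathrm{Screen}(z)$.
2. On $D_2$, compute the NPMLE $(\tilde\beta,\tilde\Lambda)$ in the model $M_1$.
3. On $D_3$, let $z_i$ be the larger of $-1/\epsilon$ and the score residual at $(\tilde\beta,\tilde\Lambda)$, with $z_i=0$ if $\tilde\Lambda(L_i)=\tilde\Lambda(R_i)$. Put $M_2=M_1\cup\mathrm{Screen}(z)$.
4. On $D_4$, compute the NPMLE in the model $M_2$. Return the covariates whose coefficients exceed $(\log n\log p)^{1/4}n^{-1/2}$ in absolute value.

Steps 1 and 3 take $O(np)$ operations. Steps 2 and 4 are concave maximizations in $(\beta,\log\Lambda)$.

## 3. Theoretical properties

The quantities $p$, $s$, $\beta_0$ and $\Sigma$ may depend on $n$. We use the following conditions.

**Condition 1.** $Z\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$ for a constant $\kappa$.

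**Condition 2.** $V$ is independent of $(T,Z)$, and $EK<\infty$. The law of $V$ and the function $\Lambda_0$ do not depend on $n$. Almost surely, $0<\Lambda_0(V_1)$ and $\Lambda_0(V_K)\le C_\Lambda$ for a constant $C_\Lambda$.

**Condition 3.** $\beta_0^\top\Sigma\beta_0=b^2$ for a constant $b>0$.

**Condition 4.** $\log p/\log n\to\infty$.

The procedures use none of these constants. Condition 2 allows a discontinuous baseline, discrete inspection times, and inspections that are arbitrarily close together. Condition 3 fixes the total effect of the covariates but not how it is divided among them. Condition 4 includes $\log p\asymp n^\delta$ for every $\delta\in(0,1]$.

To define the threshold, let $\xi\sim N(0,1)$ and put
$$\pi_y(\eta)=\exp\{-\Lambda_0(V_y)e^\eta\}-\exp\{-\Lambda_0(V_{y+1})e^\eta\},\qquad q_y(m,v)=E_\xi\,\pi_y(m+\sqrt v\,\xi).$$
Sums over $y$ omit cells of probability zero. With $m\sim N(0,b^2-v)$ and $\eta\sim N(0,b^2)$ independent of $V$, define
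$$\mathcal H(v)=-E\sum_yq_y(m,v)\log q_y(m,v),\qquad J(v)=\mathcal H(v)-\mathcal H(0),\qquad \mathcal I=E\sum_y\frac{\pi_y'(\eta)^2}{\pi_y(\eta)}.$$
Thus $J(v)$ is the mutual information between $Y$ and an independent component of the linear predictor with variance $v$, given $V$ and the remaining component. The number $\mathcal I$ is the Fisher information for a shift of the linear predictor. Finally, let $v(M)=\mathrm{var}(\beta_0^\top Z\mid Z_j,\ j\in M)$ and
$$C_n=\min_{|M|<s}\frac{J\{v(M)\}}{s-|M|}.$$

### 3.1 Properties of the information criterion

**Theorem 1.** *Assume Conditions 1–4 and*
$$\liminf_n\alpha_n>2,\qquad\liminf_n\frac{2nC_n}{\alpha_n\log p}>1.\tag{3.1}$$
*Then whp $M_*$ is the unique minimizer of the GIC over all subsets. Moreover, for nonrandom vectors $u$ supported on $M_*$ with $u^\top\Sigma u=1$ and $u^\top\Sigma\beta_0=0$,*
$$(n\mathcal I)^{1/2}u^\top\Sigma(\hat\beta-\beta_0)\xrightarrow{d}N(0,1).$$

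**Proposition 1.** *Assume Conditions 1–4 and $s\log p=O(n)$. To each model $M$ one can attach a nonrandom set $N$ with $M\cap M_*\subset N\subset M$ so that the following holds. For every constant $A$, uniformly over $|M|\le An/\log p$,*
$$\hat l(M)-\hat l(M_*)\le|M\setminus N|\log p-nJ\{v(N)\}+o_P(1)\big[nJ\{v(N)\}+|M\triangle M_*|\log p\big].$$

Proposition 1 is the main step toward Theorem 1. The set $N$ consists of the relevant covariates in $M$ and the covariates in $M$ that act as proxies for the missing ones. To first order, every other covariate raises the log likelihood by at most $\log p$, and the unexplained signal lowers it by at least $nJ\{v(N)\}$.

If $\liminf nC_n/\log p>1$, then (3.1) holds for every constant $\alpha_n$ that exceeds 2 by a small enough amount. The proofs show that $C_n$ is of order $\beta_{\min}^2$. Theorem 1 therefore covers $\beta_{\min}\asymp(\log p/n)^{1/2}$ and $s\asymp n/\log p$.

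For fixed coefficients and $\log p=O(n^\delta)$ with $\delta<1$, (3.1) also holds with $\alpha_n=\log\log n$. The criterion of Pak et al. (2024) is evaluated at penalized estimates. It is at least the GIC of their support, with equality at the NPMLE of the true model. Under Conditions 1–4, their tuning rule therefore selects $M_*$ whp, provided the solution path contains that NPMLE.

### 3.2 Optimality of the threshold

A procedure can succeed for one particular support by guessing it, so a lower bound must let the support vary. Fix $s\le n$ and values $|\gamma_1|\ge\dots\ge|\gamma_s|>0$ with $\sum_j\gamma_j^2=b^2$. In a *random placement*, these values are put in $s$ distinct positions chosen uniformly at random. The resulting vector is rescaled to satisfy Condition 3. Define
$$C_n^*=\min_{0\le k<s}\frac{J(\gamma_{k+1}^2+\dots+\gamma_s^2)}{s-k}.$$
Call $j$ and $j'$ *neighbors* if $|\Sigma_{jj'}|>n^{-3}$, so that each index is its own neighbor. Call $M_*$ *scattered* if no two of its members have a common neighbor.

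**Theorem 2.** *Assume Conditions 1, 2 and 4 and a random placement.*

*(a) The support is scattered whp, and $C_n/C_n^*\to1$ uniformly over scattered placements.*

*(b) If $\limsup nC_n^*/\log p<1$, then the probability that any given selection procedure returns $M_*$, averaged over the placement, tends to zero. The procedure may use $s$, $\gamma$, $\Sigma$, $\Lambda_0$ and the law of $V$.*

Theorems 1 and 2 show that, for almost all placements, selection changes from impossible to consistent at $n=\log p/C_n^*$.

Two terms of $C_n^*$ show what censoring costs. The term $k=0$ requires $n\ge s\log p/J(b^2)$ to first order, and $J(b^2)\le E\log(K+1)$. Current status data thus need at least $s\log_2p$ subjects, however large $b$ is. The term $k=s-1$ requires $n\ge2\log p/(\mathcal I\gamma_s^2)$ to first order. For current status data, $\mathcal I=E\{\theta^2/(e^\theta-1)\}<0.648$ with $\theta=\Lambda_0(V_1)e^\eta$, whereas an exactly observed continuous failure time has information 1.

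### 3.3 Fast selection and bounded covariates

**Theorem 3.** *Assume Conditions 1–4. Suppose that $M_*$ is scattered, $s\log p=o(n)$, and $\liminf n\mathcal I\beta_{\min}^2/(2\log p)>1$. Then, for every sufficiently small fixed $\epsilon>0$, whp the screening algorithm has $|M_2|=o(n)$ and returns $M_*$.*

**Theorem 4.** *Assume Condition 2 and $\log p/\sqrt n\to\infty$. Suppose that the covariates are i.i.d. with a fixed bounded nondegenerate distribution, and that $s\ge1$ and the nonzero coefficients are fixed. For $N\subsetneq M_*$, let $J_N$ be the conditional mutual information between $Y$ and $Z_{M_*\setminus N}$ given $(V,Z_N)$. Put $C_0=\min_NJ_N/(s-|N|)$. Then $C_0>0$, and:*

*(a) If (3.1) holds with $C_0$ in place of $C_n$, then $\hat M=M_*$ whp.*

*(b) If $\limsup nC_0/\log p<1$ and the coefficients occupy uniformly random positions, every procedure has success probability tending to zero.*

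Since $C_n\le\mathcal I\beta_{\min}^2/2$, the signal condition in Theorem 3 follows from $\liminf nC_n/\log p>1$. The threshold is therefore attained without combinatorial search when $s\log p=o(n)$ and the support is scattered.

Theorem 4 covers independent allele counts with a common frequency. It gives the exact limit on the dimension for fixed coefficients: $p=e^{\rho n}$ covariates can be handled if $\rho<C_0$ and cannot be handled if $\rho>C_0$.

## 4. Discussion

Under Conditions 1–4, the NPMLE and an information criterion select variables from interval-censored data with essentially the smallest possible sample. The result is a first-order limit. Its error terms involve $\log n/\log p$ and may decrease slowly, and we have not studied its finite-sample accuracy.

Three problems remain. The first is inspection that depends on the covariates. Our proof uses the independence of the fitted residuals from the directions orthogonal to the true model, and this fails under such dependence. The second is to allow correlated non-Gaussian covariates together with growing $s$. The third is computation. We do not know whether a polynomial-time method attains the threshold when $s\to\infty$ and $s\log p\asymp n$. Nor have we shown that the path computed by a penalized EM algorithm contains the NPMLE of the true model.

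## Supplementary Material: Proofs of the theoretical results

Conditions 1–4 are in force except in Lemma 2 and Section S.6. The positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences. We write $\mathbb P_n$ for the empirical measure and $P$ for expectation over a new subject.

Equip $\mathbb R^p$ with $\langle\beta,\beta'\rangle=\beta^\top\Sigma\beta'$ and its norm $\|\cdot\|$. Orthogonality, projections and standard Gaussian vectors refer to this inner product. Let $\mathcal E_M$ be the span of the coordinate vectors $e_j$, $j\in M$, and let $\Pi_M$ be the projection onto it. Then $v(M)=\|\beta_0-\Pi_M\beta_0\|^2$. Put
$$e_0=\beta_0/b,\qquad W=e_0^\top Z,\qquad O=(V,Y),\qquad\Delta^\perp=\Delta-\langle\Delta,e_0\rangle e_0.$$
The law of $(W,O)$ does not depend on $n$. The variables $\Delta^\top Z$ with $\Delta\perp e_0$ are jointly independent of $(W,O)$.

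Call $\mathcal D\subset\mathbb R^p$ *small* if it is a nonrandom union of $e^{o(n)}$ subspaces whose largest dimension is $o(n)$. For fixed $\varepsilon$, its unit vectors have an $\varepsilon$-net of size $e^{o(n)}$, taken subspace by subspace. An $n\times k$ standard Gaussian matrix has norm above $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence whp
$$\mathbb P_n(\Delta^\top Z)^2\le9\|\Delta\|^2\quad\text{for all }\Delta\in\mathcal D.\tag{S.1}$$

Call $L$ an *endpoint* if $L>0$, and $R$ an endpoint if $R<\infty$. For a subject with linear predictor $\eta$, let $x$ be the vector of values $\log\Lambda(t)+\eta$ at its one or two endpoints. Put
$$\mu=\Lambda(L)e^\eta,\qquad d=\{\Lambda(R)-\Lambda(L)\}e^\eta,\qquad\psi(d)=d/(e^d-1).$$
The subject's log likelihood is $f(x)=-\mu+\log(1-e^{-d})$. Its first derivative and its negative second derivative in $\eta$ are
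$$a=-\mu+\psi(d),\qquad w=\mu-d\psi'(d).\tag{S.2}$$
Both $\psi(d)$ and $d\psi'(d)$ are bounded and continuous on $[0,\infty]$, and $0\le\psi\le1$ there.

With two endpoints, $\partial_1f=-(\mu/d)\psi(-d)$ and $\partial_2f=(1+\mu/d)\psi(d)$. The ratio $\mu/d$ is free of $\eta$, and $\psi'<0$ on $\mathbb R$. So *each partial derivative of $f$ has a strictly negative derivative in $\eta$*. The same holds with one endpoint. Since $\partial_1\partial_2f>0$, the negative Hessian $H$ of $f$ is strictly diagonally dominant and thus positive definite. In particular, $l_n$ is concave in $(\beta,\log\Lambda)$ and $l_{pn}$ is concave, as is known from Burridge (1981) and Pratt (1981).

The symbols $x_i,\mu_i,d_i,a_i,w_i,H_i$ refer to the true parameter, and hats or bars indicate fitted values. We have $Ea=0$ and $Ea^2=Ew=\mathcal I\in(0,\infty)$.

### S.1 Auxiliary lemmas

**Lemma 1.** *The function $J$ is continuous and nondecreasing on $[0,b^2]$. It satisfies $cv\le J(v)\le\mathcal Iv/2$, and $J(v)/v\to\mathcal I/2$ as $v\downarrow0$.*

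*Proof.* Represent $\eta$ as a Brownian motion at time $b^2$. Then $\mathcal H(v)$ is the entropy of $Y$ given $V$ and the path up to time $b^2-v$, so it is nondecreasing. It is continuous by dominated convergence, because the entropy given $V$ is at most $\log(K+1)$.

Write $\mathrm{Ent}(g)=E_\xi(g\log g)-E_\xi g\log E_\xi g$. Then
$$J(v)=E\sum_y\mathrm{Ent}\{\pi_y(m+\sqrt v\xi)\}.$$
The Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(g)\le E_\xi(g'^2/g)/2$ (Gross, 1975) gives the upper bound.

Now write $m=(b^2-v)^{1/2}\xi'$ with $\xi'$ standard normal. Each summand is nonnegative, and after division by $v$ it tends to $\pi_y'(b\xi')^2/\{2\pi_y(b\xi')\}$. Fatou's lemma and the upper bound give the limit. Finally, $J(v)>0$ for $v>0$ because $\pi_0$ is strictly increasing. The lower bound follows by compactness. ∎

The next lemma bounds the normalizing sum of Shtarkov (1987). It combines the hyperplane count of Cover (1965) with the first-moment bound for increasing subsequences of Hammersley (1972).

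**Lemma 2.** *Assume Condition 2, and let $Z$ have any distribution. Let $q_{M,i}$ be the true conditional probability of the observed $Y_i$ given $(V_i,Z_{iM})$. For every $M$ and $t>0$,*
$$P\Big\{\hat l(M)>\sum_i\log q_{M,i}+2|M|\log n+2(nEK)^{1/2}+t\Big\}\le e^{-t}.$$

*Proof.* Given $(V_i,Z_{iM})_{i\le n}$, let $P_{\beta,\Lambda}(y)$ be the probability of the outcome vector $y$ under the model $M$. The conditional mean of $e^{\hat l(M)}/\prod_iq_{M,i}$ is at most
$$\mathcal S=\sum_y\sup_{\beta,\Lambda}P_{\beta,\Lambda}(y).$$
By Markov's inequality, it suffices to show that $E\mathcal S\le n^{2|M|}\exp\{2(nEK)^{1/2}\}$.

Let $\varepsilon_1,\dots,\varepsilon_n$ be new independent variables with $P(\varepsilon_i>t)=\exp(-e^t)$. For the intervals specified by $y$,
$$P_{\beta,\Lambda}(y)=P_\varepsilon\{\log\Lambda(L_i)<\varepsilon_i-\beta^\top Z_i\le\log\Lambda(R_i)\text{ for all }i\}.$$
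Choose a nearly maximizing parameter for each $y$. This shows that $\mathcal S$ is at most the $\varepsilon$-expected number of vectors $y$ for which these inequalities hold for some $(\beta,\Lambda)$, with the numbers $\varepsilon_i-\beta^\top Z_i$ distinct.

As $\beta$ varies in $\mathcal E_M$, those numbers order the subjects in at most $n^{2|M|}$ ways. Indeed, each ordering corresponds to a cell of an arrangement of at most $\binom n2$ hyperplanes in $\mathbb R^{|M|}$. The set of orderings is independent of the inspection times.

Fix an ordering and relabel the subjects accordingly. The inequalities imply $L_i<R_j$ for $i\le j$. Hence $\max_{i\le j}L_i\in[L_j,R_j)$, and this running maximum determines $y_j$. The running maximum is in turn determined by its positive strict records. These consist of subjects $i_1<\dots<i_r$ and one inspection time for each, the times being strictly increasing.

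By exchangeability, the expected number of such configurations is at most
$$\sum_r\binom nr\frac{(EK)^r}{r!}\le\sum_r\frac{(nEK)^r}{(r!)^2}\le\exp\{2(nEK)^{1/2}\}.$$
Multiplying by the number of orderings completes the proof. ∎

In Lemmas 3–6, $\mathcal E$ is a nonrandom subspace of dimension $o(n)$ whose distance from $\beta_0$ tends to zero. The pair $(\hat\beta,\hat\Lambda)$ maximizes $l_n$ subject to $\beta\in\mathcal E$. It is chosen as a function of the data used in that fit.

**Lemma 3.** *A maximizer exists whp. Uniformly over all maximizers,*
$$\|\hat\beta-\beta_0\|=o_P(1),\qquad\mathbb P_n(1\wedge|\hat x-x|)=o_P(1),\qquad P(1\wedge|\hat x-x|)=o_P(1).\tag{S.3}$$

*Proof.* First restrict to $\|\beta-\beta_0\|\le1$. A maximizer then exists by compactness. For a constant $A$, consider the bounded functions $f\vee(-A)$ and
$$\rho=\{1\wedge|(\beta-\beta_0)^\top Z|\}+|e^{-\Lambda(L)}-e^{-\Lambda_0(L)}|+|e^{-\Lambda(R)}-e^{-\Lambda_0(R)}|.$$
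Both are Lipschitz in $\beta^\top Z$, uniformly in $\Lambda$. Finitely many $L_1$ brackets for the monotone function $e^{-\Lambda}$ give brackets for both. Their widths can be made small uniformly in $\beta$, because $\beta^\top Z$ is uniformly tight. A net in $\beta$, (S.1) and Hoeffding's inequality now give a uniform law of large numbers for both classes.

By (S.2) and Condition 2, the projection of $\beta_0$ onto $\mathcal E$, paired with $\Lambda_0$, has log likelihood $-n\mathcal H(0)+o_P(n)$. Every restricted maximizer therefore satisfies $P\{\hat f\vee(-A)\}\ge-\mathcal H(0)-o_P(1)$ for each $A$.

Consider any nonrandom parameter sequence in the ball with $\liminf P\{f\vee(-A)\}\ge-\mathcal H(0)$ for each $A$. Write $\beta^\top Z=tW+\sigma U$, where $U$ is standard normal and independent of $(W,O)$. By Helly's theorem, $(t,\sigma,\Lambda)$ converges along a subsequence, with $\Lambda$ converging pointwise in $[0,\infty]$.

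Bounded convergence, followed by $A\to\infty$, shows that the limit has zero Kullback–Leibler divergence from the truth. Thus
$$\Lambda(V_j)e^{tW+\sigma U}=\Lambda_0(V_j)e^{bW}\quad\text{for all }1\le j\le K,\text{ almost surely.}$$
Since $V,W,U$ are independent, $(t,\sigma)=(b,0)$ and $\Lambda(V_j)=\Lambda_0(V_j)$.

It follows that $\|\hat\beta-\beta_0\|$, $P\hat\rho$ and $\mathbb P_n\hat\rho$ are $o_P(1)$. This gives (S.3), because $\log\Lambda_0$ is finite at the endpoints and has a fixed law there. All restricted maximizers are interior whp. By concavity of $l_{pn}$, they are then exactly the unrestricted maximizers. ∎

Because $x$ has a fixed law, (S.3) also holds with $g(\hat x)-g(x)$ in place of $\hat x-x$ for any continuous $g$. We use this without further comment.

**Lemma 4.** *The function $\hat\Lambda$ takes $o_P(n)$ distinct values at the endpoints.*

*Proof.* List the endpoints of all subjects in increasing order, breaking ties by subject number. To each endpoint attach the corresponding partial derivative of $f$, denoted by $g$ at the truth and $\hat g$ at the fit.

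A level set of $\hat\Lambda$ is a run of consecutive entries in this list. If its value lies in $(0,\infty)$, that value can be moved slightly in either direction. Hence $\hat g$ sums to zero over the run.

Condition on $O_1,\dots,O_n$. The sum of $g$ over a fixed run is a sum of independent terms, one for each subject involved. Each term is $\partial_1f$, $\partial_2f$ or their sum, so it is strictly decreasing in that subject's $W$. The conditional law of $W$ has a density, so these terms have continuous distributions.

Let $\omega(O,\varepsilon)$ be the largest conditional probability that any one of a subject's possible terms falls in an interval of length $2\varepsilon$. Then $E\omega(O,\varepsilon)\to0$ as $\varepsilon\to0$. For a given run, condition also on every subject except the owner of its first entry. This shows that the expected number of runs with length at most $k$ and $|\sum g|\le\varepsilon$ is at most $2kn\,E\omega(O,\varepsilon)$.

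Any other level set has value $0$ or $\infty$, or has more than $k$ entries, or contains an entry with $|\hat g-g|>\varepsilon/k$. There are at most $2+2n/k+o_P(n)$ of these. Let $n\to\infty$, then $\varepsilon\to0$, and then $k\to\infty$. ∎

Let $\mathbf 1$ be the vector of ones with the same length as $x$. Define
$$\mathcal I_1=E\min_hE\{(W\mathbf 1+h)^\top H(W\mathbf 1+h)\mid O\},\qquad Q(\Delta)=\mathcal I\|\Delta^\perp\|^2+\mathcal I_1\langle\Delta,e_0\rangle^2.$$
Taking $h=0$ shows that $\mathcal I_1<\infty$. Also $\mathcal I_1>0$, since $H$ is positive definite and $W$ is nondegenerate given $O$.

**Lemma 5.** *Let $\mathcal D$ be small and let $r_n\to0$. Uniformly over $\Delta\in\mathcal D$ with $\|\Delta\|\le r_n$,*
$$l_{pn}(\hat\beta+\Delta)-l_{pn}(\hat\beta)\le\sum_i\hat a_i\Delta^\top Z_i-\{1-o_P(1)\}\frac n2Q(\Delta).$$

*Proof.* *Step 1: reduction to remainders.* By continuity, it suffices to bound $l_n(\hat\beta+\Delta,\Lambda)$ for $\Lambda$ positive and finite at the endpoints. Replace $L_i$ by $0$ if $\hat\Lambda(L_i)=0$, and $R_i$ by $\infty$ if $\hat\Lambda(R_i)=\infty$. This can only increase the likelihood, and it changes neither the fitted likelihood nor $\hat a_i$. By (S.3), it affects $o_P(n)$ subjects.

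Put $h=\log\Lambda-\log\hat\Lambda$ at the remaining endpoints and $h=0$ at the deleted ones. Let $h_i$ collect the values for subject $i$. The function $\hat\Lambda e^{th}$ is monotone on the endpoints for $0\le t\le1$. Optimality of $\hat\Lambda$ therefore gives $\sum_i\nabla f(\hat x_i)^\top h_i\le0$. Consequently
$$l_n(\hat\beta+\Delta,\Lambda)-l_{pn}(\hat\beta)\le\sum_i\hat a_i\Delta^\top Z_i-\sum_iB_i(\Delta^\top Z_i\mathbf 1+h_i),\tag{S.4}$$
where $B_i(z)=f(\hat x_i)+\nabla f(\hat x_i)^\top z-f(\hat x_i+z)$. Each $B_i$ is convex and nonnegative, with $B_i(0)=0$.

Fix $A$ and $\varepsilon$. Let $F_i(z)=(z^\top H_iz/2)\wedge A$, extended by $A$ when $z$ has an infinite coordinate. Outside a set of $o_P(n)$ subjects that does not depend on $(\Delta,\Lambda)$,
$$B_i(rz)\ge r^2\{F_i(z)-\varepsilon\}\quad\text{for all }z\text{ and }0<r\le r_n.$$
On the ellipsoid $z^\top H_iz\le2A$, this follows from Taylor's formula, (S.3) and continuity of the Hessian. Outside the ellipsoid, it follows because $B_i$ is nondecreasing along rays.

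Write $\Delta=ru$ with $\|u\|=1$. The sum of remainders in (S.4) is then at least
$$nr^2\Big\{\frac1n\sum_iF_i(u^\top Z_i\mathbf 1+h_i/r)-\varepsilon-o_P(1)\Big\}.\tag{S.5}$$

*Step 2: discretization.* By (S.1), whp and for every unit $u\in\mathcal D$, all but a fraction $\varepsilon/A$ of the subjects have $u^\top Z_i$ in a fixed bounded interval and $H_i$ in a fixed compact set of positive definite matrices. For those subjects, the functions $(y,z)\mapsto F_i(y\mathbf 1+z)$ are uniformly equicontinuous when $y$ is bounded and the coordinates of $z$ range over $[-\infty,\infty]$.

We may therefore round $h/r$ monotonically to a fixed finite grid. Using (S.1) again, we may also move $u$ to a nearby point of a net of size $e^{o(n)}$. If the grid and net are fine enough, the average in (S.5) changes by at most $3\varepsilon$, and $Q(u)$ changes by at most $\varepsilon$.

On each level set of $\hat\Lambda$, the function $h$ is nondecreasing. By Lemma 4, the rounded sequence thus changes value only $o_P(n)$ times along the ordered endpoints, uniformly in $r$ and $\Lambda$. So whp it belongs to a family of $e^{o(n)}$ sequences determined by $O_1,\dots,O_n$.

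Given $O_1,\dots,O_n$, the subjects are independent and $0\le F_i\le A$. Apply Hoeffding's inequality and a union bound over this family and the net. Uniformly, the discretized average is at least $\mathbb P_n\Psi_A(O,t)-o_P(1)$, where $t=\langle u,e_0\rangle$ is evaluated at the net point and
$$\Psi_A(O,t)=\min_zE\big[F\big\{(tW+\sqrt{1-t^2}\,U)\mathbf 1+z\big\}\,\big|\,O\big].$$
Here $U$ is an independent standard normal variable, and $z$ has coordinates in $[-\infty,\infty]$.

*Step 3: the limit.* The function $\Psi_A$ is bounded and continuous in $t$, so $\mathbb P_n\Psi_A\to E\Psi_A$ in probability, uniformly on $[-1,1]$. For an increasing family of continuous functions on a compact set, the minima increase to the minimum of the limit. Hence, as $A\to\infty$,
$$2\Psi_A(O,t)\uparrow(1-t^2)E(w\mid O)+t^2\min_hE\{(W\mathbf 1+h)^\top H(W\mathbf 1+h)\mid O\}.$$
We used $\mathbf 1^\top H\mathbf 1=w$ and the vanishing of the cross term in $U$.

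By monotone convergence and Dini's theorem, $2E\Psi_A(O,t)\to(1-t^2)\mathcal I+t^2\mathcal I_1$ uniformly in $t$. This limit equals $Q(u)$ and is bounded away from zero. Taking $A$ large and $\varepsilon$ small proves the lemma. ∎

The score residuals are unbounded, so consistency alone does not control their sum of squares. We control it through rotation invariance and the addition of one covariate. Both devices are familiar from El Karoui et al. (2013) and Sur and Candès (2019).

**Lemma 6.** *Suppose that $\beta_0\in\mathcal E$, and let $\mathcal E'$ be the orthogonal complement of $e_0$ in $\mathcal E$.*

*(a) $\mathbb P_n\hat a^2\to\mathcal I$ in probability.*

*(b) On an enlarged probability space, whp $\hat\beta^\perp=\rho_nn^{-1/2}X$, where $X$ is standard Gaussian in $\mathcal E'$ and the scalar $\rho_n$ is $O_P(1)$.*

*(c) For nonrandom unit vectors $u\in\mathcal E'$, $(n\mathcal I)^{1/2}\langle\hat\beta,u\rangle\xrightarrow dN(0,1)$.*

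*Proof.* *Step 1: part (a) when $\mathcal E$ is spanned by $e_0$.* Denote this fit by $(\bar be_0,\bar\Lambda)$. For $y\ge0$, let $\nu(y)$ be the number of subjects with $\bar\Lambda(V_{iK_i})>y$.

Replace $\bar\Lambda$ by $(\bar\Lambda\wedge y)+(1-t)(\bar\Lambda-y)_+$ with $0<t<1$. At most $\nu(y)$ of the terms $\log(1-e^{-\bar d_i})$ change. Each falls by at most $-\log(1-t)$, by concavity of $1-e^{-d}$. Optimality and $t\downarrow0$ give
$$\sum_i\{\bar\Lambda(L_i)-y\}_+e^{\bar bW_i}\le\nu(y).\tag{S.6}$$

Given the inspection times, the events $\{R_i=\infty,\ |W_i|\le1\}$ are independent. By Condition 2, their probabilities are at least some constant $2c_0>0$. Hoeffding's inequality shows that whp, for all $k\ge\log n$, this event occurs for at least $c_0k$ of the $k$ subjects with the latest final inspections.

Put $A=2e^{b+1}/c_0$. Since $|\bar b|\le b+1$ whp, (S.6) gives $\nu(y+A)\le\{\nu(y)/2\}\vee\log n$. Thus $\nu(jA)\le(n2^{-j})\vee\log n$ for all integers $j\ge0$. With $y_n=A\lceil\log_2n\rceil$, it follows that whp
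$$\mathbb P_n\{\bar\Lambda(L)\wedge y_n\}^6\le C,\qquad\sum_i\{\bar\Lambda(L_i)-y_n\}_+e^{\bar bW_i}\le\log n.$$
So $\bar\mu_i$ is the sum of two terms. The first has empirical third moment $O_P(1)$ by the Cauchy–Schwarz inequality, and the second has empirical second moment $o_P(1)$. Since $|\bar a_i|\le1+\bar\mu_i$, truncation and (S.3) give $\mathbb P_n\bar a^2\to\mathcal I$.

*Step 2: part (b).* Let $k=\dim\mathcal E'\ge1$ and $\Delta=\hat\beta-\bar be_0$, so that $\|\Delta\|=o_P(1)$. Apply Lemma 5 at $\bar be_0$ with increment $\Delta$, and at $\hat\beta$ with increment $-\Delta$. Add the two inequalities. Since $\sum_i\hat a_i\Delta^\top Z_i=0$ and $\sum_i\bar a_iW_i=0$,
$$\{1-o_P(1)\}nQ(\Delta)\le\sum_i\bar a_i(\hat\beta^\perp)^\top Z_i.$$
The components of the $Z_i$ along $\mathcal E'$ are independent of $\bar a$. The right side is therefore at most $\|\bar a\|_2\,\chi_k\|\hat\beta^\perp\|$, where $\chi_k$ has the chi distribution with $k$ degrees of freedom. By Step 1,
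$$(n\mathcal I)^{1/2}\|\hat\beta^\perp\|\le\{1+o_P(1)\}\chi_k.\tag{S.7}$$

Lemmas 3 and 5 also show that $\hat\beta$ is unique whp. Set $\hat\beta^\perp=0$ otherwise. Orthogonal transformations of $\mathcal E'$ preserve the law of the data and act equivariantly on $\hat\beta^\perp$. Its direction is thus uniform and independent of its norm. Multiply that direction by an independent chi variable with $k$ degrees of freedom to obtain $X$. Then (b) follows from (S.7).

*Step 3: parts (a) and (c).* Add an independent standard normal covariate $U$ whose true coefficient is zero. Let $\tau(n\mathcal I)^{-1/2}$ be its coefficient in the enlarged fit. Apply (S.7) and the independence of direction and norm to that fit. This gives
$$\limsup_nP(|\tau|>y)\le P(|\xi|>y)\quad\text{for all }y>0.\tag{S.8}$$
In particular, $\tau=O_P(1)$.

Let $\Gamma$ be the gain in maximized log likelihood from adding $U$, and put $\zeta=(n\mathcal I)^{-1/2}\sum_i\hat a_iU_i$. Then $\zeta=\hat\sigma\xi$, where $\hat\sigma^2=\mathbb P_n\hat a^2/\mathcal I$ and $\xi$ is standard normal and independent of $\hat\sigma$. Lemma 5 gives
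$$\Gamma\le\tau\zeta-\tau^2/2+o_P(1).\tag{S.9}$$

For a lower bound, note that rescaling $\hat\Lambda$ gives $\sum_i\hat a_i=0$. Hence
$$\mathbb P_n\hat\mu=\mathbb P_n\psi(\hat d)\to E\psi(d)=E\mu.$$
By (S.3), $\mathbb P_n(\mu-\hat\mu)_+=o_P(1)$, so $\mathbb P_n|\hat\mu-\mu|=o_P(1)$.

Let $w_i^*$ be the supremum of the fitted $w_i$ over shifts of the linear predictor by at most $n^{-1/3}$. By (S.2), $\mathbb P_n|w^*-w|=o_P(1)$. Independence of $U$ then gives $\mathbb P_n(w^*U^2)\to\mathcal I$ in probability. Keep $(\hat\beta,\hat\Lambda)$ fixed and give $U$ the coefficient $y(n\mathcal I)^{-1/2}$. Since $\max_i|U_i|\le\log n$ whp, Taylor's formula yields
$$\Gamma\ge y\zeta-y^2/2-o_P(1),\tag{S.10}$$
uniformly for bounded $y$.

Take $y=\tau+\mathrm{sgn}(\zeta-\tau)(1\wedge|\zeta-\tau|)$. Comparing (S.9) with (S.10) gives $\zeta-\tau=o_P(1)$. By (S.8),
$$\limsup_nP(\hat\sigma|\xi|>1)\le P(|\xi|>1).$$
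On the other hand, (S.3) and truncation give $\hat\sigma\ge1-o_P(1)$. As $\hat\sigma$ and $\xi$ are independent, these two facts force $\hat\sigma\to1$ in probability. This proves (a).

It also shows that $\tau\xrightarrow dN(0,1)$. To obtain (c), apply this step to the orthogonal complement of $u$ in $\mathcal E$, with $U=u^\top Z$. ∎

### S.2 Proof of Proposition 1

*Step 1: the set $N$.* Write $\varrho_N=\beta_0-\Pi_N\beta_0$. Start from $N=M\cap M_*$. While some $j\in M\setminus N$ has $|\langle e_j,\varrho_N\rangle|>n^{-3}$, add the smallest such $j$ to $N$. For the final $N$, put
$$k_1=|N\triangle M_*|,\qquad k_2=|M\setminus N|,\qquad t_M=8k_1\log n+k_2\log(np).$$
Then $k_1+k_2=|M\triangle M_*|$. For large $n$ we have $|M|\le n$ and $s\le n$. The stopping rule and Condition 1 give
$$\|\Pi_M\beta_0-\Pi_N\beta_0\|^2=\|\Pi_M\varrho_N\|^2=v(N)-v(M)\le\kappa n^{-5}.\tag{S.11}$$

At every stage of the construction, $\sum_j\langle e_j,\varrho_N\rangle^2\le\kappa b^2$. So at most $\kappa b^2n^6$ of the $p$ indices are eligible to be added. The number of possible sets $N$ with a given $k_1$ is therefore at most $(s+\kappa b^2n^6)^{k_1}\le n^{7k_1}$. The number of models with given $(k_1,k_2)$ is at most $n^{7k_1}p^{k_2}$. Hence
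$$\sum_{N\ne M_*}n^{-8k_1}\to0,\qquad\sum_{M\ne M_*}e^{-t_M}\to0.\tag{S.12}$$
Since $k_1+k_2=O(n/\log p)$, Condition 4 shows that there are $e^{o(n)}$ possible sets $N$, and that $t_M=k_2\log p+o(n)$.

*Step 2: a bound with error $o_P(n)$.* Let $m_{M,i}=(\Pi_M\beta_0)^\top Z_i$. By Lemma 2 and (S.12), whp and for all models $M\ne M_*$ under consideration,
$$\hat l(M)\le\sum_i\log q_{Y_i}\{m_{M,i},v(M)\}+k_2\log p+o(n).$$
Bound $\log q$ by $(\log q)\vee(-A')$, where $A'$ is a constant. This function is bounded and Lipschitz in $(m,\sqrt v)$.

By (S.11), $P(|m_{M,i}-m_{N,i}|>1/n)\le2e^{-n^3/(2\kappa)}$, and there are only $e^{O(n)}$ models. We may thus replace $M$ by $N$ in the truncated sum, at a uniform cost of $o_P(n)$.

Truncation raises the mean of one summand by at most $e^{-A'}E(K+1)$. Apply Hoeffding's inequality over the $e^{o(n)}$ sets $N$, and then let $A'\to\infty$. This gives, uniformly,
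$$\hat l(M)\le-n\mathcal H\{v(N)\}+k_2\log p+o_P(n).$$
Also $\hat l(M_*)\ge l_n(\beta_0,\Lambda_0)=-n\mathcal H(0)+o_P(n)$. So there is a nonrandom positive sequence $\delta_n\to0$ such that whp, for all these models,
$$\hat l(M)-\hat l(M_*)\le k_2\log p-nJ\{v(N)\}+n\delta_n^2.$$
This proves the proposition except for the models with
$$nJ\{v(N)\}+|M\triangle M_*|\log p\le n\delta_n.\tag{S.13}$$

*Step 3: models satisfying (S.13).* Write $v=v(N)$. By Lemma 1, $v\le C\delta_n$. The union of the spaces $\mathcal E_{M\cup M_*}$ over these models is small.

Let $(\hat\beta,\hat\Lambda)$ be the fit on $\mathcal E_{M_*}$. Its score vanishes on $\mathcal E_{M_*}$. The components of the $Z_i$ orthogonal to that space are independent of the fit. Therefore
$$\sum_i\hat a_i\Delta^\top Z_i=\|\hat a\|_2\langle G,\Delta\rangle,$$
where $G$ is standard Gaussian in the orthogonal complement of $\mathcal E_{M_*}$. By Lemma 6(a), $\|\hat a\|_2^2=n\mathcal I\{1+o_P(1)\}$.

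Decompose $\mathcal E_{M\cup M_*}$ into $\mathcal E_{N\cup M_*}$ and its orthogonal complement. Let $\Delta_1,\Delta_2$ and $G_1,G_2$ be the corresponding projections of $\Delta$ and $G$. Since $e_0$ lies in the first space, $Q(\Delta)=Q(\Delta_1)+\mathcal I\|\Delta_2\|^2$.

The vector $G_1$ depends on $M$ only through $N$ and has at most $k_1$ degrees of freedom. The vector $G_2$ has $k_2$ degrees of freedom. The bound $P(\chi_k>\sqrt k+\sqrt{2t})\le e^{-t}$ and (S.12) show that whp, for all $M$,
$$\|G_1\|\le5(k_1\log n)^{1/2},\qquad\tfrac12\|G_2\|^2\le k_2\log p+o(1)|M\triangle M_*|\log p.\tag{S.14}$$

Apply Lemma 5 with $r_n=\delta_n^{1/4}$. If $\Delta\in\mathcal E_{M\cup M_*}$ and $\|\Delta\|=r_n$, then whp
$$l_{pn}(\hat\beta+\Delta)-l_{pn}(\hat\beta)\le Cn\delta_n^{3/4}-cn\delta_n^{1/2}\le-n\delta_n\le-nJ(v).$$
By concavity, the same bound holds for $\|\Delta\|>r_n$. It remains to consider $\beta=\hat\beta+\Delta\in\mathcal E_M$ with $\|\Delta\|\le r_n$.

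Maximize the bound of Lemma 5 over $\Delta_2$. For the term in $\Delta_1$, put $\varepsilon_n=(\log n/\log p)^{1/2}$ and use
$$\|\hat a\|_2\|G_1\|\|\Delta_1\|\le\varepsilon_nnQ(\Delta_1)+C\varepsilon_nk_1\log p.$$
Together with (S.14), this gives
$$l_{pn}(\beta)-\hat l(M_*)\le k_2\log p-\{1-o_P(1)\}\frac n2Q(\Delta_1)+o_P(1)|M\triangle M_*|\log p.\tag{S.15}$$
If $v\le1/n$, then $nJ(v)=O(1)=o(\log p)$, and the claim follows.

Otherwise let $u=\varrho_N/\sqrt v$. This is a unit vector in $\mathcal E_{N\cup M_*}$ with $\langle e_0,u\rangle=\sqrt v/b$. By (S.11), $|\langle\beta,u\rangle|\le Cn^{-2}$. By Lemmas 3 and 6(b) and a union bound using (S.12), uniformly in $N$,
$$\langle\hat\beta,u\rangle=\{1+o_P(1)\}\sqrt v+O_P(1)(k_1\log n/n)^{1/2}.$$
Since $\langle\Delta_1,u\rangle=\langle\beta-\hat\beta,u\rangle$, the same use of $\varepsilon_n$ gives
$$n\langle\Delta_1,u\rangle^2\ge\{1-o_P(1)\}nv-o_P(1)k_1\log p.$$
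By the Cauchy–Schwarz inequality,
$$\langle\Delta_1,u\rangle^2\le Q(\Delta_1)\Big(\frac1{\mathcal I}+\frac v{b^2\mathcal I_1}\Big)=\{1+o(1)\}\frac{Q(\Delta_1)}{\mathcal I}.$$
Insert these two bounds into (S.15) and use $\mathcal Iv/2\ge J(v)$. This completes the proof. ∎

### S.3 Proof of Theorem 1

Put $\lambda=\alpha_n(\log p)/2$. By (3.1), there is $\varepsilon\in(0,1)$ such that $\log p\le(1-\varepsilon)\lambda$ and $\lambda\le(1-\varepsilon)nC_n$ for large $n$. Since $C_n\le J(b^2)/s$, we have $s\log p=O(n)$.

Every model has $\hat l(M)\le0$, while $\hat l(M_*)\ge-n\{\mathcal H(0)+1\}$ whp. So whp any $M$ with $\mathrm{GIC}(M)\le\mathrm{GIC}(M_*)$ satisfies $|M|\le An/\log p$, for a suitable constant $A$.

For a model $M\ne M_*$ of this size, put
$$\Theta_M=\lambda k_2+nJ\{v(N)\}+\lambda(|N|-s)_+.$$
The definition of $C_n$ gives $\lambda(s-|N|)_+\le(1-\varepsilon)nJ\{v(N)\}$. Proposition 1 then yields
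$$\hat l(M)-\hat l(M_*)-\lambda(|M|-s)\le-\varepsilon\Theta_M+o_P(1)\{\Theta_M+\lambda|M\triangle M_*|\}.\tag{S.16}$$

Deleting the weakest covariate from $M_*$ shows that $\lambda\le nC_n\le n\mathcal I\beta_{\min}^2/2$. Condition 1 gives $v(N)\ge|M_*\setminus N|\beta_{\min}^2/\kappa$. By Lemma 1, it follows that $\lambda|M_*\setminus N|\le CnJ\{v(N)\}$. Since
$$|M\triangle M_*|=k_2+(|N|-s)+2|M_*\setminus N|,$$
we obtain $0<\lambda|M\triangle M_*|\le C\Theta_M$. Thus whp the right side of (S.16) is negative for all $M\ne M_*$.

This proves the first assertion. The second follows from it and Lemma 6(c) with $\mathcal E=\mathcal E_{M_*}$. ∎

### S.4 Proof of Theorem 2

(a) Since $\sum_{j'}\Sigma_{jj'}^2\le\kappa$, each index has at most $\kappa n^6$ neighbors. The support thus fails to be scattered with probability at most $s^2(\kappa n^6)^2/(p-1)$, which tends to zero.

Now fix a scattered placement. Distinct relevant covariates have correlation at most $n^{-3}$ in absolute value, so the rescaling factor is $1+O(n^{-2})$.

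Let $|M|=k<s$. Each member of $M$ is a neighbor of at most one member of $M_*$. The set $B$ of relevant indices with no neighbor in $M$ therefore has at least $s-k$ elements. The vector $\varrho_M$ is supported on $M\cup M_*$ and agrees with $\beta_0$ on $B$. No member of $B$ has a neighbor in $M\cup M_*$ other than itself. Hence
$$v(M)=\varrho_M^\top\Sigma\varrho_M\ge\sum_{j\in B}\beta_{0j}^2-2sn^{-3}\|\varrho_M\|_2^2\ge\sum_{j\in B}\beta_{0j}^2-2\kappa n^{-2}v(M).$$
So $v(M)\ge\{1-O(n^{-2})\}\sum_{j>k}\gamma_j^2$. The model containing the $k$ largest coefficients gives a matching upper bound. By Lemma 1, $J$ is nondecreasing and $J(v)/v$ extends to a positive continuous function on $[0,b^2]$. Therefore $C_n/C_n^*\to1$.

(b) Let $k$ attain the minimum in $C_n^*$, and put $r=s-k$ and $v=\sum_{j>k}\gamma_j^2$. For some $\varepsilon>0$ and large $n$, we have $nJ(v)\le(1-2\varepsilon)r\log p$.

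By (a), we may ignore placements that are not scattered. We may also omit the rescaling. Since $\sum_y|\pi_y'|\le1$, doing so changes the law of the sample by $O(1/n)$ in total variation.

Let $P_\sigma$ be the law of the sample when $\gamma_j$ is in position $\sigma(j)$. Let $P'_\sigma$ be the law under which $Y$ is instead drawn from $q_y(m,v)$, with $m=\sum_{j\le k}\gamma_jZ_{\sigma(j)}$. Put $t=(1-\varepsilon)r\log p$. Any selector $\tilde M$ satisfies
$$P_\sigma(\tilde M=M_*)\le P_\sigma\{\log(dP_\sigma/dP'_\sigma)>t\}+e^tP'_\sigma(\tilde M=M_*).\tag{S.17}$$
The law $P'_\sigma$ depends only on $\sigma(1),\dots,\sigma(k)$. The average of the last term is therefore at most
$$e^t\binom{p-k}r^{-1}\le e^t\Big(\frac n{p-n}\Big)^r\to0.$$

The event in the first term of (S.17) involves only $(V_i,Y_i,Z_{iM_*})_{i\le n}$. For scattered $\sigma$, the covariance matrix of $Z_{M_*}$ is within $n^{-2}$ of the identity in Frobenius norm. Replacing it by the identity thus changes the law of these variables by $o(1)$ in total variation. The log likelihood ratio then becomes a sum of $n$ independent copies of
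$$\imath=\log\frac{\pi_Y(m+\sqrt v\xi)}{q_Y(m,v)},\qquad E\imath=J(v).$$

We bound its second moment. The inequality $\log z\le2(\sqrt z-1)$ gives
$$E(-\imath)_+^2\le4E\sum_y(\sqrt{q_y}-\sqrt{\pi_y})^2\le4J(v).$$
For an independent standard normal $\xi'$, Jensen's inequality and (S.2) give
$$\imath\le\sqrt v\,E_{\xi'}\big\{|\xi-\xi'|(1+C_\Lambda e^{|m|+b|\xi|+b|\xi'|})\big\}.$$
Hence $E\imath_+^2\le Cv\le CJ(v)$. By Chebyshev's inequality, the first term of (S.17) is at most $CnJ(v)/(\varepsilon r\log p)^2+o(1)$, which tends to zero. ∎

### S.5 Proof of Theorem 3

We analyze each step conditionally on the parts of the sample used earlier.

*The screening statistics.* In both passes, $z=g(O,\beta^\top Z)$ for a fixed $\beta$ and a bounded function $g$ that is Lipschitz in its second argument. In Step 1 we take $\beta=0$. In Step 3, (S.2) shows that the Lipschitz constant depends only on $\epsilon$. We verify below that $Ez^2$ is bounded away from zero.

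Let $n'$ be the size of the part used. Split $Z_j$ into its projection on $(\beta_0^\top Z,\beta^\top Z)$ and an independent Gaussian residual. The projections lie in a space of dimension at most two. Hence, uniformly in $j$,
$$\frac{\sum_iz_iZ_{ij}}{\|z\|_2}=\{1+o_P(1)\}\frac{\sqrt{n'}E(zZ_j)}{(Ez^2)^{1/2}}+O_P(1)+G_j,\tag{S.18}$$
where each $G_j$ is centered normal with variance at most one.

We have $\max_j|G_j|\le(2\log p)^{1/2}$ whp. Over the at most $\kappa sn^6$ neighbors of members of $M_*$, the maximum is $O_P(\sqrt{\log n})=o_P(\sqrt{\log p})$. Also $\sum_j\{E(zZ_j)\}^2\le\kappa Ez^2$. Each pass therefore selects at most $Cn/(\epsilon^2\log p)=o(n)$ covariates whp.

Gaussian integration by parts gives
$$E(zZ_j)=E(za)(\Sigma\beta_0)_j+E(\partial_2g)(\Sigma\beta)_j.\tag{S.19}$$

*Step 1.* Here $Ez^2=E\pi_0(\eta)$ and $E(za)=E\pi_0'(\eta)$ are positive constants. Let $j\in M_*$, and let $j'\ne j$ be a neighbor of $j$. Since $M_*$ is scattered and $\sum_k|\beta_{0k}|=O(\sqrt n)$,
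$$(\Sigma\beta_0)_j=\beta_{0j}+O(n^{-2}),\qquad(\Sigma\beta_0)_{j'}=\Sigma_{jj'}\beta_{0j}+O(n^{-2}).$$
Condition 1 gives $|\Sigma_{jj'}|\le1-1/\kappa$. By (S.18), whp every $j\in M_*\setminus M_1$ has two properties: $\beta_{0j}^2\le C\log p/(\epsilon n)$, and no neighbor of $j$ belongs to $M_1$. In particular, $v(M_1)\le Cs\log p/(\epsilon n)\to0$.

*Steps 2 and 3.* Lemma 3 applies to $\mathcal E_{M_1}$. For a new subject, the weight $z$ of Step 3 thus converges in probability to $a_\epsilon=a\vee(-1/\epsilon)$. Hence $Ez^2\to Ea_\epsilon^2>0$ and
$$\frac{\{E(za)\}^2}{Ez^2}\to\mathcal I^{(\epsilon)}=\frac{\{E(aa_\epsilon)\}^2}{Ea_\epsilon^2}.$$
By dominated convergence, $\mathcal I^{(\epsilon)}\to\mathcal I$ as $\epsilon\to0$.

For $j\in M_*\setminus M_1$, we have $(\Sigma\tilde\beta)_j=O(n^{-2})$ whp, because $j$ has no neighbor in $M_1$. By (S.18) and (S.19), its statistic has absolute value at least
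$$\{1-o_P(1)\}\{(1-3\epsilon)n\mathcal I^{(\epsilon)}\}^{1/2}\beta_{\min}-o_P(\sqrt{\log p}),$$
uniformly in $j$. For small $\epsilon$, this exceeds $(1+\epsilon)(2\log p)^{1/2}$ whp. So $M_*\subset M_2$ whp.

*Step 4.* Lemmas 3 and 6(b) apply to $\mathcal E_{M_2}$. The $j$th fitted coefficient is
$$\frac{\langle\hat\beta,e_0\rangle}b\beta_{0j}+\langle\hat\beta^\perp,\Sigma^{-1}e_j\rangle=\{1+o_P(1)\}\beta_{0j}+O_P\{(\log n/n)^{1/2}\},$$
uniformly over $j\in M_2$. Here we used $\|\Sigma^{-1}e_j\|^2\le\kappa$ and $|M_2|\le n$. The final threshold is of larger order than $(\log n/n)^{1/2}$ and of smaller order than $\beta_{\min}$. The algorithm therefore returns $M_*$ whp. ∎

### S.6 Proof of Theorem 4

Each $J_N$ is positive, because $\pi_0$ is strictly increasing and the linear predictor is nondegenerate given $Z_N$. Hence $C_0>0$.

(a) Put $N=M\cap M_*$ and $k_2=|M\setminus M_*|$. Independence of the covariates gives $q_{M,i}=q_{N,i}$. Apply Lemma 2 with $t=k_2\log(np)+\log n$, and take a union bound over all models. Since $\hat l(M_*)\ge\sum_i\log q_{M_*,i}$, whp and for all $M$,
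$$\hat l(M)-\hat l(M_*)\le\sum_i\log\frac{q_{N,i}}{q_{M_*,i}}+k_2(\log p+3\log n)+O(\sqrt n).$$
The sum is zero if $N=M_*$. For each of the finitely many other sets $N$, it equals $-n\{J_N+o_P(1)\}$ by the law of large numbers. The summands are integrable because $E\log(K+1)<\infty$.

Subtract $\lambda(|M|-s)=\lambda k_2-\lambda(s-|N|)$, with $\lambda$ and $\varepsilon$ as in Section S.3. If $N=M_*$ and $M\ne M_*$, the result is at most $-\varepsilon\lambda k_2/2+O(\sqrt n)$. This is negative because $\log p/\sqrt n\to\infty$. If $N\ne M_*$, the result is at most $-\varepsilon nJ_N+o_P(n)$, which is negative whp.

(b) Let $N$ attain the minimum in $C_0$, and put $r=s-|N|$. Choose $\varepsilon\in(0,1/2)$ such that $nJ_N\le(1-2\varepsilon)r\log p$ for large $n$. Use (S.17) with $t=(1-\varepsilon)r\log p$, drawing $Y$ under $P'_\sigma$ from its conditional law given $(V,Z_N)$. The first term tends to zero by the law of large numbers. The average of the second is at most $e^t/\binom{p-|N|}r$, which also tends to zero. ∎

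## References

Atia, G. K. and Saligrama, V. (2012). Boolean compressed sensing and noisy group testing. *IEEE Trans. Inform. Theory* 58, 1880–1901.

Burridge, J. (1981). A note on maximum likelihood estimation for regression models using grouped data. *J. Roy. Statist. Soc. B* 43, 41–45.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95, 759–771.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 326–334.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110, 14557–14562.

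Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. B* 70, 849–911.

Fan, Y. and Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *J. Roy. Statist. Soc. B* 75, 531–552.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* 22, 1947–1975.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1061–1083.

Hammersley, J. M. (1972). A few seedlings of research. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 1, 345–394.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* 24, 540–568.

Jin, Y., Kim, Y.-H. and Rao, B. D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Trans. Inform. Theory* 57, 7877–7892.

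Li, C., Pak, D. and Todem, D. (2020). Adaptive lasso for the Cox regression with interval censored and possibly left truncated data. *Stat. Methods Med. Res.* 29, 1243–1255.

Malyutov, M. B. (1978). The separating property of random matrices. *Math. Notes* 23, 84–91.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* 95, 449–465.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory* 66, 2517–2532.

Pak, D., Zhang, J., Wu, D., Weng, H. and Li, C. (2024). Variable selection in ultra-high dimensional feature space for the Cox model with interval-censored data. arXiv:2405.01275.

Pratt, J. W. (1981). Concavity of the log likelihood. *J. Amer. Statist. Assoc.* 76, 103–106.

Roy, S., Tewari, A. and Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: A precise asymptotic perspective. arXiv:2201.01508.

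Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Trans. Inform. Theory* 63, 593–620.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inform. Transm.* 23, 175–186.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.* 116, 14516–14525.

Verdú, S. and Han, T. S. (1994). A general formula for channel capacity. *IEEE Trans. Inform. Theory* 40, 1147–1157.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55, 5728–5741.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* 37, 2178–2201.

Zeng, D., Mao, L. and Lin, D. Y. (2016). Maximum likelihood estimation for semiparametric transformation models with interval-censored data. *Biometrika* 103, 253–271.

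Zhao, H., Wu, Q., Li, G. and Sun, J. (2020). Simultaneous estimation and variable selection for interval-censored data with broken adaptive ridge regression. *J. Amer. Statist. Assoc.* 115, 204–216.
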